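\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{informal}{Theorem (informal)}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\SocReg}{SocReg}
\DeclareMathOperator{\DualGap}{DualGap}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dtot}{d_{\mathrm{tot}}}
\newcommand{\eps}{\varepsilon}

\title{The Price of a Slow Opponent:\\ Tight Limits on Best-of-Both-Worlds Learning in Games with Player-Dependent Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When both players of a smooth zero-sum game have the same feedback delays, one algorithm is optimal both in self-play and against arbitrary opponents (Esposito et al., 2026). We show that this is impossible when the delays differ, and we determine the loss. Let $\bar q$ be the larger of the players' backlogs of missing gradients, and let $\rho\ge1$ measure the imbalance between the backlogs. If each player keeps the minimax adversarial regret for its own delays, then the optimal social regret in self-play is $\Theta(\bar q\sqrt{1+\log\rho})$, whereas $O(\bar q)$ is attainable without this requirement. The lower bound covers all randomized learning dynamics, even with known constant delays. If one player is undelayed, any sublinear adversarial guarantee for that player already rules out $O(\bar q)$. The matching algorithm handles arbitrary unknown delays and uses no communication. We also determine, up to constants, the trade-off between the two individual regrets.
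\end{abstract}

\section{Introduction}

This paper concerns two players who repeatedly play a smooth convex--concave game $f:\cX\times\cY\to\R$ and receive feedback at different speeds. In round $t$ they choose $x_t$ and $y_t$. Player $p\in\{x,y\}$ sees the gradient of its loss $d_t^p$ rounds later. Each player wants very small regret when the opponent follows the prescribed algorithm (\emph{self-play}), and wants the minimax guarantee when the opponent does not.

Without delays these goals are compatible \cite{DDK,RS,SALS}: optimistic methods have constant regret in self-play and $O(\sqrt T)$ regret otherwise. For a fixed common delay $d$, Fujimoto, Abe and Ariu \cite{FAA} proved $O((d+1)^2)$ social regret. Zhuang et al.\ \cite{Z} improved this to $\tilde O(d+1)$ and gave an $\Omega(d+1)$ lower bound. Esposito, Jacobsen, Qiu, Ryabchenko and Zhang \cite{E} then settled the case of arbitrary common delays. Their multi-anchor algorithm, MAO-OMD, has self-play regret linear in the backlog, that is, in the largest number of gradients outstanding at once. Against any opponent it has the minimax regret $O(\sqrt{T+\dtot})$ of \cite{QK}, where $\dtot$ is the total delay.

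For player-dependent delays, \cite[Section~8]{E} obtains these two guarantees from two different procedures. In the first, the players exchange acknowledgments and hold each gradient until both have received theirs. Self-play regret is then linear in the larger backlog, but an opponent that withholds acknowledgments stops the other player from learning. In the second, each player runs MAO-OMD on its own delays. This is robust, but comes with no fast rate. This leads to the following question.

\begin{center}
\emph{Can self-play regret be linear in the larger backlog\\ while each player stays as robust as its own delays allow?}
\end{center}

\subsection{Our results}

The answer is no. Let $\bar q$ be the larger backlog and $\rho$ the largest ratio between the players' running backlogs. Common delays give $\rho=1$.

\begin{informal}
Among learning dynamics that guarantee each player $p$ regret $O(\sqrt{T+\dtot^p})$ against arbitrary opponents, the optimal worst-case social regret in self-play is $\Theta(\bar q\sqrt{1+\log\rho})$.
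\end{informal}

For example, suppose one player is undelayed and the other has delay $d$. The optimal self-play regret is $\Theta(d)$ if robustness is not required, and $\Theta(d\sqrt{\log d})$ if it is. To our knowledge, all earlier self-play lower bounds that cover every algorithm are linear in the delay \cite{Z,CS}. A factor $\sqrt{\log\bar q}$ also appears in \cite[Proposition~1]{E}, but as a defect of one reduction, which MAO-OMD removes. No algorithm removes ours.

The lower bound comes from a conflict between the two individual regrets. If the fast player keeps its regret below $r$ at all times, then the slow player suffers $\Omega(\bar q\sqrt{\log(\bar q/r)})$, and this is tight for every $r$ between the two backlogs. Our games offer the fast player logarithmically many options, each with a tiny reward. Small regret forces it to use all of them, one at each time scale. Each option leaves the slow player with regret of order $\bar q$ in a new orthogonal direction.

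For the upper bound we add \emph{self-financing anchors} to MAO-OMD. A player does not know the time scale on which its opponent needs it to be stable, so it regularizes weakly at every scale. Movement at a scale earns negative regret, which pays for stronger regularization at that scale.

Section~\ref{sec:setting} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:lower} proves the lower bound. Sections~\ref{sec:alg} and~\ref{sec:analysis} present and analyze the algorithm. Appendix~\ref{app:related} discusses the origins of the techniques.

\section{Setting and notation}\label{sec:setting}

\paragraph{Games and regret.}
The sets $\cX,\cY$ are compact and convex, and $f$ is differentiable, convex in $x$ and concave in $y$. The loss gradients are $g^x=\nabla_xf$ and $g^y=-\nabla_yf$, and $g^p_t=g^p(x_t,y_t)$. We write
\[
\Reg_T^x=\max_{u\in\cX}\sum_{t=1}^T\bigl(f(x_t,y_t)-f(u,y_t)\bigr),\qquad
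\Reg_T^y=\max_{v\in\cY}\sum_{t=1}^T\bigl(f(x_t,v)-f(x_t,y_t)\bigr),
\]
and $\SocReg_T=\Reg_T^x+\Reg_T^y$. For the average actions $\bar x,\bar y$, let $\DualGap_T=\max_vf(\bar x,v)-\min_uf(u,\bar y)$. Convexity gives $0\le T\DualGap_T\le\SocReg_T$.

\paragraph{Assumptions.}
We use the assumptions of \cite{E}, with known constants $G,L,M>0$. For both players,
\[
\|g^p(x,y)\|_*\le G,\qquad \|g^p(x,y)-g^p(x',y')\|_*\le L(\|x-x'\|+\|y-y'\|).
\]
Each player has a differentiable $1$-strongly convex regularizer $\psi$ and a point $w_0$ such that the Bregman divergence satisfies $D_\psi(w\mid w_0)\le M$ on its action set. Any two of its actions therefore satisfy $\|w-w'\|^2\le8M$. A game is \emph{normalized} if both action sets contain $0$ and lie in Euclidean unit balls, with $G=4$ and $L=5$. Then $\psi=\frac12\|\cdot\|_2^2$ gives $M=\frac12$.

\paragraph{Delays.}
Player $p$ receives $g_t^p$ at the end of round $t+d_t^p$. When analyzing horizon $T$, we deliver all outstanding feedback at the end of round $T$, which changes no action. Define
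\[
\mathcal A_t^p=\{s\le t:s+d^p_s\ge t\},\qquad q_t^p=|\mathcal A^p_t|,\qquad Q_t^p=\max_{s\le t}q_s^p,\qquad \dtot^p=\sum_{t=1}^Td_t^p .
\]
The \emph{backlog} of player $p$ is $q^p=Q_T^p$, which is $\sigma^p_{\max}+1$ in the notation of \cite{E}. The larger backlog and the \emph{imbalance} are
\[
\bar q=\max\{q^x,q^y\},\qquad \rho=\max_{t\le T}\max\{Q_t^x/Q_t^y,\;Q_t^y/Q_t^x\}.
\]
For constant delays $d^x\le d^y<T$ we have $q^p=d^p+1$ and $\rho=q^y/q^x$.

\paragraph{Dynamics covered by the lower bound.}
The \emph{record} of a round consists of both actions and both gradients. A \emph{$q$-delayed dynamic} chooses $x_t$ as a measurable function of a shared random seed and the records of rounds $1,\dots,t-1$. It chooses $y_t$ as a measurable function of the seed and the records of rounds $1,\dots,t-q$. These functions may depend on $q,T,\cX,\cY$, but not on $f$. This class contains every pair of algorithms for $d^y_t\equiv q-1$ and any constant $d_t^x$, with or without acknowledgments. The players may even share their gradients, provided nothing reaches player $y$ sooner than its own feedback does.

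\section{Main results}\label{sec:main}

\paragraph{The lower bound.}
We first show that small regret for the fast player forces large regret on the slow one.

\begin{theorem}\label{thm:lower}
Let $q,T,m\ge1$ be integers and let $r\ge1$ satisfy
\[
4^m\le\min\Bigl\{\frac Tq,\ \frac q{32r}\Bigr\}.
\]
There is a distribution over normalized games, on fixed action sets, with the following property. Suppose that a $q$-delayed dynamic satisfies one of these conditions in every game of the support:
\begin{itemize}
\item[(a)] in self-play, $\E\Reg^x_t\le r$ for all $t\le T$;
\item[(b)] $\E\Reg^x_T\le r$ against every opponent that has the information of player $y$.
\end{itemize}
Then, in self-play, each of $\Reg_T^y$, $\SocReg_T$ and $T\DualGap_T$ has expectation at least $q\sqrt m/64$ over the game and the seed.
\end{theorem}

The dimension can be taken polynomial in $T$ if $G,L,M$ are replaced by larger absolute constants (Appendix~\ref{app:dim}).

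\begin{corollary}\label{cor:bobw}
Consider normalized games with constant delays and $d^y=q-1$. The dynamic may know the delays and the horizon.
\begin{itemize}
\item[(i)] Let $d^x=0$ and let $r(T)=o(T)$ be any function. Suppose that, for all $q$ and $T$, player $x$ has expected regret at most $r(T)$ against every opponent. Then the worst-case expected social regret in self-play, divided by $q$, tends to infinity with $q$.
\item[(ii)] Let $d^x+1=q/\rho$ and $C\ge1$. Suppose that player $x$ has expected regret at most $C\sqrt{T+\dtot^x}$ against every opponent. If $\rho\ge(184C)^{12}$, then for $T=\lceil q\rho^{1/3}\rceil$ some game has $\E\SocReg_T\ge q\sqrt{\log_2\rho}/200$ in self-play.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), fix $m$ and put $T=4^mq$. For large $q$ we have $32\cdot4^m\max\{1,r(T)\}\le q$, so Theorem~\ref{thm:lower} applies. Since $m$ is arbitrary, the claim follows.

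For (ii), $T+\dtot^x\le Tq/\rho\le2q^2\rho^{-2/3}$, so condition (b) holds with $r=\sqrt2\,Cq\rho^{-1/3}$. Theorem~\ref{thm:lower} applies with $m=\lfloor\log_4(\rho^{1/3}/(46C))\rfloor$. The assumption on $\rho$ gives $m\ge\frac18\log_2\rho$.
\end{proof}

For bounded $\rho$ the bound $\Omega(q)$ is immediate: take $f(x,y)=\pm y$ on $[-1,1]^2$ with a random sign, which player $y$ cannot see for $q$ rounds.

\paragraph{A matching algorithm.}
The next theorem shows that Corollary~\ref{cor:bobw}(ii) is tight. It holds for every norm and every realization of the delays, including adaptively chosen ones.

\begin{theorem}\label{thm:upper}
There is a deterministic algorithm that uses no communication, knows neither the delays nor $T$, and has both of the following guarantees.
\begin{itemize}
\item[(i)] Against any opponent, $\Reg_T^p=O\bigl(G\sqrt{M(T+\dtot^p)}+LMq^p\bigr)$.
\item[(ii)] In self-play, $\Reg_T^p=O\bigl((G\sqrt M+LM)\,q^p\sqrt{1+\log\rho}\bigr)$ for both players.
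\end{itemize}
\end{theorem}

Since $(q^p)^2\le2(T+\dtot^p)$, part (i) is the minimax rate. For $\rho=1$ the theorem recovers \cite[Theorems~2 and~3]{E}. For $\rho>1$, each player's bound depends on the opponent's delays only through $\sqrt{1+\log\rho}$.

\paragraph{The trade-off between individual regrets.}
Theorem~\ref{thm:lower}(a) is also tight for every target $r$.

\begin{theorem}\label{thm:frontier}
Suppose the players know integers $r\le q$ with $q^x\le r$ and $q^y\le q$. There is a deterministic dynamic without communication such that, for all $T$,
\[
\Reg_T^x=O\bigl((G\sqrt M+LM)\,r\bigr),\qquad
\Reg_T^y=O\bigl((G\sqrt M+LM)\,q\sqrt{1+\log(q/r)}\bigr).
\]
\end{theorem}

Take normalized games with constant delays and $q^x\le r\le q^y$. Subject to regret $O(r)$ for player $x$ at all times, the optimal worst-case regret of player $y$ is therefore $\Theta(q^y\sqrt{1+\log(q^y/r)})$.

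\section{A lower bound for every learning dynamic}\label{sec:lower}

We describe a bilinear game with $m$ secret paths, and then perturb it so that the paths can be discovered only at the pace of the slow player. Fix the parameters of Theorem~\ref{thm:lower} and set
\[
S=\sum_{i=1}^m4^i,\qquad \theta=\frac{2^{-m-1}}{\sqrt m},\qquad \eps=\frac1{8T},\qquad \tau=\frac{\eps}{10S},\qquad N=\Bigl\lceil\frac{8TS}{\tau^2\eps}\Bigr\rceil .
\]

\subsection{The bilinear game}

For $i\in[m]$, take a complete $N$-ary tree with $4^i$ levels, whose root $o_i$ is at level $1$. Let $V$ be the set of nodes of all $m$ trees. The set $\cX\subset\R^V$ is the convex hull of $0$ and the unit vectors $2^{-i}\mathbf 1_P$, where $i\in[m]$ and $P$ is a root-to-leaf path of tree $i$. Every $x\in\cX$ satisfies
\begin{equation}\label{eq:X}
x(\text{parent})\ge x(\text{child})\ge0,\qquad \sum_{i=1}^m2^ix(o_i)\le1,
\end{equation}
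because the generating points do. Player $y$ has one extra coordinate $\star$:
\[
\cY=\bigl\{y\in\R_{\ge0}^{V\cup\{\star\}}:\ \|y\|_2\le1,\ \|y\|_1\le S\bigr\}.
\]

In each tree, independently, draw a uniformly random root-to-leaf path $P_i$. Write $x[i,\ell]$ and $y[i,\ell]$ for the coordinates at its node of level $\ell$, and put $x[i,4^i+1]=0$. Define
\[
H(x,y)=\sum_{i=1}^m\sum_{\ell=1}^{4^i}y[i,\ell]\bigl(x[i,\ell]-x[i,\ell+1]\bigr),\qquad R(x)=\sum_{i=1}^mx(o_i),
\]
\[
f_0(x,y)=H(x,y)-\theta\bigl(1-y(\star)\bigr)R(x)-y(\star).
\]

The term $\theta R(x)$ is a small reward for player $x$, and it is larger on shallower trees. By \eqref{eq:X}, $H\ge0$ everywhere. This is the purpose of the trees: player $x$ cannot build up negative regret by exploiting its slow opponent. The coordinate $\star$ lets a deviating opponent freeze the regret of player $x$, since the basis vector $y^{\rm off}$ at $\star$ has $f_0(\cdot,y^{\rm off})\equiv-1$.

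Our comparators are $u_i=2^{-i}\mathbf 1_{P_i}\in\cX$ and $v=m^{-1/2}\sum_iu_i\in\cY$, with $v(\star)=0$. Direct computation gives
\begin{equation}\label{eq:comp}
H(u_i,y)=2^{-i}y[i,4^i],\qquad R(u_i)=2^{-i},\qquad H(x,v)=\frac1{\sqrt m}\sum_{i=1}^m2^{-i}x(o_i).
\end{equation}
So $u_i$ collects its reward at no cost until player $y$ finds the leaf of $P_i$.

\subsection{Hiding the paths}

Exact gradients of $f_0$ could reveal the paths at once. We remove this information by flattening the game near zero. For $\alpha\in\R$, let
\[
\chi(\alpha)=\int_0^\alpha\min\{1,(2-z/\tau)_+\}\,dz,\qquad \phi(\alpha)=\alpha-\chi(\alpha).
\]
Both functions are $1$-Lipschitz. We have $\chi(\alpha)=\alpha$ for $\alpha\le\tau$, and $\chi\le3\tau/2$ everywhere. The function $\phi$ is convex, with $0\le\phi(\alpha)\le|\alpha|$ and $0\le\phi'\le1$, and $\phi'$ is $(1/\tau)$-Lipschitz.

Let $a,b\in\R^S$ list the coordinates $x[i,\ell]$ and $y[i,\ell]$. Then $H(x,y)=b^\top Aa$ for a bidiagonal matrix $A$ with $\|A\|\le2$. Applying $\chi$ and $\phi$ entrywise, set
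\[
\Phi(a,b)=b^\top Aa-\chi(b)^\top A\chi(a)+2\tau\,\mathbf 1^\top\bigl(\phi(a)-\phi(b)\bigr).
\]
The hard game is
\begin{equation}\label{eq:f}
f(x,y)=\Phi(a,b)-\theta\bigl(1-y(\star)\bigr)R(x)-y(\star).
\end{equation}

\begin{lemma}\label{lem:regular}
The game $f$ is convex--concave and normalized, and $|f-f_0|\le\eps/2$ on $\cX\times\cY$.
\end{lemma}

\begin{proof}
We work on the larger region where all entries of $a,b$ are at least $-\tau/2$. There $\chi$ takes values in $[-\tau/2,3\tau/2]$, so all entries of $A^\top\chi(b)$ and $A\chi(a)$ lie in $[-2\tau,2\tau]$. Substituting $\chi(\alpha)=\alpha-\phi(\alpha)$ gives two expressions for $\Phi$:
\begin{align*}
\Phi(a,b)&=\phi(b)^\top Aa+\bigl(2\tau\mathbf 1+A^\top\chi(b)\bigr)^\top\phi(a)-2\tau\mathbf 1^\top\phi(b)\\
&=b^\top A\phi(a)-\bigl(2\tau\mathbf 1-A\chi(a)\bigr)^\top\phi(b)+2\tau\mathbf 1^\top\phi(a).
\end{align*}
Both vectors in large parentheses have entries in $[0,4\tau]$. The first expression is therefore convex in $a$, and the second is concave in $b$. With $\odot$ the entrywise product,
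\[
\nabla_a\Phi=A^\top\phi(b)+\bigl(2\tau\mathbf 1+A^\top\chi(b)\bigr)\odot\phi'(a),\qquad
\nabla_b\Phi=A\phi(a)-\bigl(2\tau\mathbf 1-A\chi(a)\bigr)\odot\phi'(b).
\]
Each gradient is $4$-Lipschitz in $a$ and in $b$. Its norm is at most $2\max\{\|a\|,\|b\|\}+4\tau\sqrt S$, which is at most $3$ on $\cX\times\cY$.

The remaining terms of \eqref{eq:f} are affine in each action. They add at most $1$ to the gradient norms and at most $\theta\sqrt m\le1/4$ to the Lipschitz constants. Finally, on $\cX\times\cY$ we have $|f-f_0|\le3S\tau^2+2S\tau\le5S\tau=\eps/2$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $T_i=q4^i/2$. For every $q$-delayed dynamic, with probability at least $1-\eps$, we have $y_t[i,4^i]\le\tau$ for all $i\in[m]$ and all $t\le T_i$.
\end{lemma}

\begin{proof}
The function $\Phi$ is a sum of terms of the forms $\pm(b_ja_{j'}-\chi(b_j)\chi(a_{j'}))$, $2\tau\phi(a_j)$ and $-2\tau\phi(b_j)$. Each term has zero gradient when all the coordinates it involves are at most $\tau$. A mixed term pairs $y[i,\ell]$ with $x[i,\ell]$ or with $x[i,\ell+1]$.

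Let $f^{(k)}$ be $f$ with every term involving a level above $k$ deleted. It is determined by the first $k$ levels of the paths. Moreover, $\nabla f=\nabla f^{(k+1)}$ at every profile satisfying
\begin{equation}\label{eq:small}
y[i,\ell]\le\tau\ \text{ for all $i$ and all }\ell>k,\qquad x[i,\ell]\le\tau\ \text{ for all $i$ and all }\ell>k+1 .
\end{equation}

Consider a simulated run with the same seed, in which round $t$ is answered with the gradients of $f^{(k+1)}$, where $k=\lceil t/q\rceil$. By induction, the simulated records through round $t$, including the action $\hat x_t$, are functions of the seed and the first $k+1$ levels. The action $\hat y_t$ uses only rounds up to $t-q\le(k-1)q$. It is thus a function of the seed and the first $k$ levels.

Given the seed and the first $j$ levels, each path node of level above $j$ is uniform on a set of at least $N$ nodes. A vector of norm at most $1$ has at most $4/\tau^2$ coordinates above $\tau/2$. By a union bound, with probability at least $1-8TS/(\tau^2N)\ge1-\eps$, every simulated profile satisfies \eqref{eq:small} with $k=\lceil t/q\rceil$, even with $\tau/2$ in place of $\tau$.

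On this event every simulated answer is the true gradient, so the simulated and true runs coincide by induction on $t$. For $t\le T_i$ we have $\lceil t/q\rceil<4^i$, and \eqref{eq:small} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use only Lemma~\ref{lem:hide} and the bound $|f-f_0|\le\eps$. Expectations are over the paths and the seed, in self-play. Note that $T_i\le T$ for every $i$.

\paragraph{The fast player has small regret at all times.}
We claim that
\begin{equation}\label{eq:anytime}
\E\Reg^x_t\le r+2\eps T\qquad\text{for all }t\le T.
\end{equation}
Under (a) this is immediate. Under (b), consider the opponent that follows the dynamic through round $t$ and then plays $y^{\rm off}$. Each later round changes the regret against any comparator by at most $2\eps$. The final regret is thus at least $\Reg_t^x-2\eps T$, which proves \eqref{eq:anytime}.

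\paragraph{The fast player must use every scale.}
Define
\[
\alpha_j=\E\sum_{t=1}^Tx_t(o_j),\qquad \omega=\E\sum_{t=1}^Ty_t(\star).
\]
Fix $i\in[m]$. By \eqref{eq:X}, $\sum_{j>i}x_t(o_j)\le2^{-i-1}$. Together with $H\ge0$ and \eqref{eq:comp}, this gives
\begin{align*}
f_0(x_t,y_t)-f_0(u_i,y_t)
&\ge\theta\bigl(1-y_t(\star)\bigr)\bigl(2^{-i}-R(x_t)\bigr)-2^{-i}y_t[i,4^i]\\
&\ge\theta\Bigl(2^{-i-1}\bigl(1-y_t(\star)\bigr)-\sum_{j\le i}x_t(o_j)\Bigr)-2^{-i}y_t[i,4^i].
\end{align*}
For $t\le T_i$, Lemma~\ref{lem:hide} gives $\E\,2^{-i}y_t[i,4^i]\le(\tau+\eps)/2\le\eps$. Sum over $t\le T_i$, replace $f_0$ by $f$ at a cost of at most $2\eps T$, and apply \eqref{eq:anytime}:
\[
\theta\Bigl(2^{-i-1}(T_i-\omega)-\sum_{j\le i}\alpha_j\Bigr)\le r+5\eps T\le2r .
\]
Now $2r/\theta=4\sqrt m\,2^mr\le2\cdot4^mr\le q/16$, and $2^{-i-1}T_i=q2^{i-2}$. Hence
\[
\sum_{j\le i}\alpha_j\ge q2^{i-3}-2^{-i-1}\omega .
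\]
Multiply by $2^{-i}$ and sum over $i\in[m]$. The left side becomes at most $2\sum_j2^{-j}\alpha_j$, so
\begin{equation}\label{eq:scales}
\sum_{j=1}^m2^{-j}\alpha_j\ge\frac{mq}{16}-\frac\omega{12}.
\end{equation}

\paragraph{The slow player pays for every scale.}
Since $\theta\le2^{-j}/(2\sqrt m)$ for all $j\le m$, \eqref{eq:comp} gives
\[
f_0(x,v)\ge\frac1{2\sqrt m}\sum_{j=1}^m2^{-j}x(o_j).
\]
Also $f_0(0,y)=-y(\star)$. Testing the duality gap with $v$ and $0$, and using \eqref{eq:scales}, we obtain
\[
\E\SocReg_T\ge T\,\E\DualGap_T\ge\frac1{2\sqrt m}\Bigl(\frac{mq}{16}-\frac\omega{12}\Bigr)+\omega-2\eps T\ge\frac{q\sqrt m}{32}-\frac14 .
\]
Subtracting \eqref{eq:anytime} gives $\E\Reg^y_T\ge q\sqrt m/32-2r$. The hypothesis implies $q\ge128r$, so all three expectations are at least $q\sqrt m/64$. \qed

\section{Self-financing anchors}\label{sec:alg}

We describe the algorithm for one player, with actions $w_t$ in a set $\mathcal W$, and drop the superscript $p$. Let $\mathcal N_t=\{s:s+d_s=t\}$, with $\mathcal N_0=\emptyset$. Given a hint $h_t$, the player uses the multi-anchor update of \cite{E}:
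\begin{equation}\label{eq:update}
w_t\in\argmin_{w\in\mathcal W}\Bigl\{\Bigl\langle h_t+\sum_{s\in\mathcal N_{t-1}}(g_s-h_s),\,w\Bigr\rangle+\sum_{s=0}^{t-1}\bigl(c_s^{(t)}+e_s^{(t)}\bigr)D_\psi(w\mid w_s)\Bigr\}.
\end{equation}
The \emph{base weights} $c_s^{(t)}$ are those of \cite{E} and are recalled in Appendix~\ref{app:base}. The hints and the \emph{extra weights} $e_s^{(t)}$ are new. They are determined by a schedule of windows and deposits, in which $n$ ranges over the powers of two $1,2,4,\dots$.

\paragraph{Hints.}
The \emph{windows} $n_t\ge2Q_t$ form a nondecreasing sequence of powers of two. If $t\le n_t$, set $h_t=0$. Otherwise $h_t$ is the average of the gradients of rounds $t-n_t,\dots,t-1$ that have already arrived. Fewer than $n_t/2$ of these are missing.

\paragraph{Accounts.}
Each scale $n$ has an account with balance $B_{n,t}$. Its cumulative \emph{deposit} $b_{n,t}\ge0$ is nondecreasing in $t$ and known at the start of round $t$. Set $b_{n,t}=B_{n,t}=0$ for $t\le0$, and omit all terms with $s\le0$ in the next formula. The account earns interest on movement:
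\[
I_{n,t}=\frac1{4Mn^2}\sum_{s=t-n}^{t-1}B_{n,s}\|w_t-w_s\|^2,\qquad
B_{n,t+1}=B_{n,t}+I_{n,t}+(b_{n,t+1}-b_{n,t}).
\]
Thus $B_{n,t}$ is nondecreasing in $t$ and $B_{n,t}\ge b_{n,t}$. The extra weights are
\[
e_s^{(t)}=\sum_{n\ge t-s}\frac{B_{n,s}}{n^2}\quad(1\le s<t),\qquad
e_0^{(t)}=\sum_n\frac1{n^2}\sum_{s=t-n}^{t-1}(B_{n,t}-B_{n,s}).
\]
In words, account $n$ anchors the new action to each of the previous $n$ actions. The reference point $w_0$ supplies any increase in weight.

\paragraph{The schedule for Theorem~\ref{thm:upper}.}
Let $\Gamma=L+G/\sqrt M$. Take $n_t$ to be the power of two in $[2Q_t,4Q_t)$, and
\begin{equation}\label{eq:schedule}
b_{n,t}=\Gamma\min\{n,\ n_t^2/n\}\,\mathbb I\{t\ge n\}.
\end{equation}
Only $O(\log t)$ accounts are nonzero at time $t$. The total deposit is at most $3\Gamma n_t\le12\Gamma Q_t$, so it depends only on the player's own backlog.

\section{Regret analysis}\label{sec:analysis}

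We first show that the accounts pay for themselves, and then that they limit movement. Combining these two facts proves Theorems~\ref{thm:upper} and~\ref{thm:frontier}.

\subsection{The accounts pay for themselves}

Let $\kappa_s=\max_{s\le t\le s+d_s}q_t$ be the congestion of round $s$ \cite{E}. Then $\kappa_s\le Q_T$. Also $\kappa_s\le q_s+d_s$ and $\sum_sq_s=T+\dtot$, so $\sum_s\kappa_s\le T+2\dtot$. Since $q_t$ starts at $1$ and grows by at most $1$ per round, $Q_T^2\le2(T+\dtot)$.

The next lemma is the analysis of \cite{E}, stated for general hints and extra weights. Appendix~\ref{app:base} proves it.

\begin{lemma}\label{lem:base}
Suppose $h_1=0$ and $\|h_t\|_*\le G$. Suppose the extra weights are nonnegative and satisfy $\sum_{t=s+1}^Te_s^{(t)}\le\sum_{k=0}^{s-1}e_k^{(s)}$ for every $s\in[T]$. Then \eqref{eq:update} guarantees
\[
\Reg_T\le2G\sqrt M\,Q_T+2\sqrt{2M\sum_{t=1}^T\kappa_t\|g_t-h_t\|_*^2}+M\sum_{t=1}^Te_0^{(t)}-\frac12\sum_{1\le s<t\le T}e_s^{(t)}\|w_t-w_s\|^2 .
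\]
\end{lemma}

For the analysis put $b_{n,T+1}=b_{n,T}$. Let $b=\sum_nb_{n,T}$ be the total deposit and $B=\sum_nB_{n,T+1}$ the final balance.

\begin{lemma}\label{lem:master}
For every schedule and every opponent,
\[
\Reg_T\le2G\sqrt M\,Q_T+2\sqrt{2M\sum_{t=1}^T\kappa_t\|g_t-h_t\|_*^2}+2Mb-MB .
\]
\end{lemma}

\begin{proof}
The extra weights used to compute $w_s$ sum to $\sum_nB_{n,s}/n$. Account $n$ later places weight $B_{n,s}/n^2$ on $w_s$ at most $n$ times. So Lemma~\ref{lem:base} applies. By telescoping,
\[
\sum_{t=1}^Te_0^{(t)}=\sum_n\frac1{n^2}\sum_{i=1}^n\sum_{t=1}^T(B_{n,t}-B_{n,t-i})\le\sum_n\frac1{n^2}\sum_{i=1}^ni\,B_{n,T}\le B .
\]
The last term in Lemma~\ref{lem:base} equals $-2M\sum_{n}\sum_{t\le T}I_{n,t}=-2M(B-b)$.
\end{proof}

\subsection{Movement is logarithmic in the balance}

Define the movement at scale $n$ by
\[
\delta_{n,t}=\frac1n\sum_{s=\max\{1,t-n\}}^{t-1}\|w_t-w_s\|^2\le8M .
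\]

\begin{lemma}\label{lem:move}
If $t_0\in[T]$ and $B_{n,t_0}>0$, then $\sum_{t=t_0}^T\delta_{n,t}\le20Mn\log_2(2B/B_{n,t_0})$.
\end{lemma}

\begin{proof}
Split $\{t_0,\dots,T\}$ into intervals on which $B_{n,t}\in[\beta,2\beta)$, where $\beta=2^jB_{n,t_0}$ and $j\ge0$. There are at most $\log_2(2B/B_{n,t_0})$ of them.

In one interval, the first $n$ rounds and the last round contribute at most $8M(n+1)\le16Mn$. For every other round $t$, both $t-n$ and $t+1$ lie in the interval, and
\[
B_{n,t+1}-B_{n,t}\ge I_{n,t}\ge\frac{\beta\,\delta_{n,t}}{4Mn}.
\]
These increments sum to less than $\beta$, so the corresponding rounds contribute at most $4Mn$.
\end{proof}

In self-play, movement controls the prediction errors. If $n=n_t^p<t$, then the hint averages more than $n/2$ gradients from the window. By Jensen's inequality and smoothness,
\begin{equation}\label{eq:hint}
\|g^p_t-h^p_t\|_*^2\le\frac2n\sum_{s=t-n}^{t-1}\|g_t^p-g_s^p\|_*^2\le4L^2(\delta^x_{n,t}+\delta^y_{n,t}).
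\end{equation}
The other rounds number at most $n^p_T$, and each contributes at most $G^2$. We write $\mathcal E^p=\sum_{t\le T}\|g_t^p-h_t^p\|_*^2$.

\subsection{Proof of Theorem~\ref{thm:upper}}

For the schedule \eqref{eq:schedule}, $2G\sqrt M\,q^p+2Mb^p\le26\Gamma Mq^p$. Part (i) follows from Lemma~\ref{lem:master}, because $\sum_t\kappa_t\|g_t-h_t\|_*^2\le4G^2(T+2\dtot^p)$ and $(q^p)^2\le2(T+\dtot^p)$.

For part (ii), define
\[
z=\max\Bigl\{1,\ \frac{B^x+B^y}{\Gamma\bar q}\Bigr\},\qquad \Lambda=\log_2(8z\rho^3)\ge3 .
\]
Fix a player $p$ and let $\bar n=n_T^p$. Then $\bar n<4q^p$ and $\bar q\le\rho q^p\le\rho\bar n/2$.

Consider a scale $n\le\bar n$ that player $p$ uses for a hint, and let $t_0>n$ be the first round in which it does so. For either player $p'$,
\[
n_{t_0}^{p'}\ge2Q_{t_0}^{p'}\ge\frac{2Q_{t_0}^p}\rho>\frac n{2\rho},
\qquad\text{and hence}\qquad B^{p'}_{n,t_0}\ge b^{p'}_{n,t_0}\ge\frac{\Gamma n}{4\rho^2}.
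\]
Since $B^{p'}\le z\Gamma\rho\bar n/2$, Lemma~\ref{lem:move} gives
\[
\sum_{t=t_0}^T\delta_{n,t}^{p'}\le20Mn\log_2(4z\rho^3\bar n/n).
\]
Over the powers of two $n\le\bar n$, we have $\sum_nn\log_2(4z\rho^3\bar n/n)\le2\bar n\Lambda\le8q^p\Lambda$. Therefore \eqref{eq:hint} yields
\[
\mathcal E^p\le4G^2q^p+1280L^2Mq^p\Lambda\le1280\,\Gamma^2Mq^p\Lambda .
\]
Substituting into Lemma~\ref{lem:master}, with $\kappa_t\le q^p$, gives
\begin{equation}\label{eq:self}
\Reg_T^p\le120\,\Gamma Mq^p\sqrt\Lambda-MB^p .
\end{equation}

Add \eqref{eq:self} over the two players. Since $\SocReg_T\ge0$, we get $z\le240\sqrt\Lambda$. Hence
\[
\Lambda\le11+3\log_2\rho+\tfrac12\log_2\Lambda\le11+3\log_2\rho+\tfrac12\Lambda ,
\]
that is, $\Lambda\le22+6\log_2\rho$. Now \eqref{eq:self} and $\Gamma M=LM+G\sqrt M$ give the claim. \qed

\subsection{Proof of Theorem~\ref{thm:frontier}}

Let $\lambda=\sqrt{1+\log_2(q/r)}$. The players use constant windows: the powers of two $n^x\in[2r,4r)$ and $n^y\in[2q,4q)$. At time $1$, player $x$ deposits $\Gamma r$ and player $y$ deposits $\Gamma\lambda q$ at each scale $n\in\{n^x,n^y\}$. There are no other deposits. Put
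\[
\xi=\frac{B^x}{\Gamma r}\ge1,\qquad \zeta=\frac{B^y}{\Gamma\lambda q}\ge1,\qquad \Lambda=\log_2(4\xi\zeta)\ge2 .
\]
Lemma~\ref{lem:move} with $t_0=1$ gives $\sum_t(\delta^x_{n,t}+\delta^y_{n,t})\le20Mn\Lambda$ at both scales. By \eqref{eq:hint}, $\mathcal E^x\le320\Gamma^2Mr\Lambda$ and $\mathcal E^y\le320\Gamma^2Mq\Lambda$. Lemma~\ref{lem:master} then gives
\begin{equation}\label{eq:two}
\Reg_T^x\le\Gamma Mr\bigl(60\sqrt\Lambda-\xi\bigr),\qquad
\Reg_T^y\le\Gamma Mq\bigl(60\sqrt\Lambda+4\lambda-\lambda\zeta\bigr).
\end{equation}

Let $z=\zeta+r\xi/(\lambda q)$. Then $\zeta\le z$ and $\xi\le z\lambda q/r$, so $\Lambda\le\lambda^2(3+2\log_2z)$. Adding the bounds in \eqref{eq:two} and using $\SocReg_T\ge0$ gives
\[
z\le4+120\sqrt\Lambda/\lambda\le4+120\sqrt{3+2\log_2z}.
\]
Thus $z$ and $\zeta$ are bounded by an absolute constant, and $\Lambda=O(\lambda^2)$. This proves the bound for player $y$. For player $x$, the quantity $60\sqrt{\log_2(4\xi\zeta)}-\xi$ is bounded above uniformly over $\xi\ge1$, because $\zeta$ is bounded. \qed

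\section{Discussion}

The best-of-both-worlds theorem of \cite{E} extends to player-dependent delays with a loss of exactly $\Theta(\sqrt{1+\log\rho})$ in social regret. Acknowledgments, shared randomness and advance knowledge of the delays do not reduce the worst-case loss, and none of them is needed to attain it.

Two questions remain. First, our hard games are uniformly close to bilinear, but we do not prove the lower bound for exactly bilinear games. Second, Theorem~\ref{thm:upper} charges the factor $\sqrt{1+\log\rho}$ to the fast player as well. Theorem~\ref{thm:frontier} removes it when the backlogs are known, and we do not know whether this is possible when they are not.

\begin{thebibliography}{99}
\bibitem{APFS} I.~Anagnostides, I.~Panageas, G.~Farina and T.~Sandholm. On last-iterate convergence beyond zero-sum games. ICML, 2022.
\bibitem{CS} Y.~Censor and Y.~Shehu. Minimax round complexity of delayed first-order methods for monotone variational inequalities. arXiv:2612.09460, 2026.
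\bibitem{DDK} C.~Daskalakis, A.~Deckelbaum and A.~Kim. Near-optimal no-regret algorithms for zero-sum games. SODA, 2011.
\bibitem{E} E.~Esposito, A.~Jacobsen, H.~Qiu, A.~Ryabchenko and M.~Zhang. Optimal learning in games with arbitrary delays: best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773, 2026.
\bibitem{FAA} Y.~Fujimoto, K.~Abe and K.~Ariu. Learning from delayed feedback in games via extra prediction. arXiv:2509.22426, 2025.
\bibitem{HDH} J.~Huang, Y.~Dai and L.~Huang. Banker online mirror descent: a universal approach for delayed online bandit learning. ICML, 2023.
\bibitem{OX} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Mathematical Programming, 2021.
\bibitem{QK} K.~Quanrud and D.~Khashabi. Online learning with adversarial delays. NeurIPS, 2015.
\bibitem{RS} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.
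\bibitem{SPF} A.~Soleymani, G.~Piliouras and G.~Farina. Faster rates for no-regret learning in general games via cautious optimism. STOC, 2025.
\bibitem{SALS} V.~Syrgkanis, A.~Agarwal, H.~Luo and R.~Schapire. Fast convergence of regularized learning in games. NeurIPS, 2015.
\bibitem{T1} T.~Tsuchiya. Tight regret upper and lower bounds for optimistic Hedge in two-player zero-sum games. arXiv:2510.11691, 2025.
\bibitem{T2} T.~Tsuchiya. Minimax optimal regret in matrix games. arXiv:2611.31149, 2026.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
\bibitem{W} B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan and N.~Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.
\bibitem{Z} Zhuang et al. Work on zero-sum games with a fixed feedback delay, 2026. Results quoted as reported in \cite{E}.
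\end{thebibliography}

\appendix

\section{Additional related work}\label{app:related}

\paragraph{Lower bounds.}
Chains of differences are the standard hard instances for saddle-point problems \cite{OX}. Hiding a random chain behind flat regions follows \cite{WS}, and measuring progress by the depth of the feedback follows \cite{W}. Censor and Shehu \cite{CS} use these tools to prove an $\Omega(d/T)$ gap bound for monotone variational inequalities with a common delay $d$. Tsuchiya proves dimension-dependent regret bounds for undelayed matrix games, for optimistic Hedge in \cite{T1} and for all deterministic dynamics in \cite{T2}. The new ingredients here are the tree constraints, which make the chain nonnegative, and the graded rewards, which force one player to use chains of every length.

\paragraph{Upper bounds.}
The multi-anchor update, the base weights and the argument for Lemma~\ref{lem:base} are from \cite{E}, whose weighting builds on Banker-OMD \cite{HDH}. Using nonnegative social regret to control movement is from \cite{APFS}. Slowing a player down when its regret is negative is the idea behind cautious optimism \cite{SPF}. Our accounts apply that idea separately at each time scale.

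\section{Polynomial dimension}\label{app:dim}

Let $\mu=\tau/(2S^2)$. By Hoeffding's inequality for random sign vectors, there are unit vectors $(\mathbf e_\nu)_{\nu\in V}$ with pairwise inner products at most $\mu$ in absolute value, in dimension $O(\mu^{-2}\log|V|)$. This is polynomial in $T$, since $S\le2T$ and $\log|V|=O(S\log N)$. Fix these vectors before drawing the paths.

Map $x$ to $\tilde x=\sum_\nu x(\nu)\mathbf e_\nu$. Do the same for $y$, keeping the coordinate $\star$ unchanged. The new action sets are the images of $\cX$ and $\cY$. All original actions have $\ell_1$ norm at most $S$, so
\[
|\langle\mathbf e_\nu,\tilde x\rangle-x(\nu)|\le\mu S=\frac{\tau}{2S},\qquad \|\tilde x\|^2\le1+\mu S^2\le2,
\]
and likewise for $y$. Define $\tilde f$ by \eqref{eq:f}, with each coordinate at $\nu$ replaced by the inner product with $\mathbf e_\nu$.

All arguments of $\Phi$ are at least $-\tau/2$, so the proof of Lemma~\ref{lem:regular} shows that $\tilde f$ is convex--concave. The matrix whose rows are the $S$ vectors $\mathbf e_\nu$ on the paths has norm at most $\sqrt{1+\mu S}\le\sqrt2$. Hence $G,L,M$ remain absolute constants. Each of $a,b$ changes by at most $\tau/2$ in norm, and the partial gradients of \eqref{eq:f} along the way have norm at most $4$. Therefore $|\tilde f(\tilde x,\tilde y)-f_0(x,y)|\le4\tau+\eps/2\le\eps$ for every choice of preimages $x,y$.

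Represent each played action by its preimage of minimum norm. The proof of Lemma~\ref{lem:hide} bounds the relevant preimage coordinates by $\tau/2$, so the corresponding inner products are at most $\tau$. The lemma thus holds for the preimages, and the proof of Theorem~\ref{thm:lower} applies to them unchanged.

\section{The base weights and the proof of Lemma~\ref{lem:base}}\label{app:base}

The weights are those of \cite[Section~5.1]{E} with $\gamma=2G/\sqrt M$. Let $\kappa_{s,t}=\max_{s\le j\le t}q_j$, and define recursively
\[
z_s=\frac{\|g_s-h_s\|_*^2}{M(\gamma+\eta_s/\kappa_s)},\qquad \eta_t=\sum_{s:\,s+d_s<t}z_s,\qquad \beta_t=\eta_t+\gamma Q_t,\qquad
\pi_s^{(t)}=\Bigl(\gamma+\frac{\eta_s}{\kappa_{s,t}}\Bigr)\mathbb I\{s\in\mathcal A_t\}.
\]
By convention $\beta_0=0$, $Q_{T+1}=Q_T$ and $\mathcal A_{T+1}=\emptyset$. Set $c_0^{(t+1)}=\beta_{t+1}-\beta_t$ and, for $1\le s\le t$,
\[
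c_s^{(t+1)}=\pi_s^{(t)}-\pi_s^{(t+1)}+\Bigl(\beta_t-\sum_{k\le t}\pi_k^{(t)}\Bigr)\mathbb I\{s=t\}.
\]
All these weights are known at the start of round $t+1$. They have three properties.
\begin{enumerate}
\item They are nonnegative. Indeed, $\pi_s^{(t)}$ is nonincreasing in $t\ge s$, and $\kappa_{k,t}\ge q_t$ gives $\sum_k\pi_k^{(t)}\le\gamma q_t+\eta_t\le\beta_t$.
\item For $t\in[T]$, both $\sum_{s<t}c_s^{(t)}$ and $\sum_{j=t+1}^{T+1}c_t^{(j)}$ telescope to $\beta_t-\sum_{s<t}\pi_s^{(t)}$. Also $\sum_{t\le T+1}c_0^{(t)}=\eta_{T+1}+\gamma Q_T$.
\item We have $c_s^{(s+d_s+1)}\ge\pi_s^{(s+d_s)}=\gamma+\eta_s/\kappa_s$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Define an unplayed iterate $w_{T+1}$ by \eqref{eq:update}, with $h_{T+1}=0$ and no extra weights. Let $\tilde g_t$ be the linear term in \eqref{eq:update}. For every $u\in\mathcal W$, regrouping gives
\[
\sum_{t=1}^T\langle g_t,w_t-u\rangle=\sum_{t=1}^{T+1}\langle\tilde g_t,w_t-u\rangle+\sum_{s=1}^T\langle g_s-h_s,\,w_s-w_{s+d_s+1}\rangle .
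\]
First-order optimality and the three-point identity give
\[
\langle\tilde g_t,w_t-u\rangle\le\sum_{s<t}\bigl(c_s^{(t)}+e_s^{(t)}\bigr)\bigl(D_\psi(u\mid w_s)-D_\psi(u\mid w_t)-D_\psi(w_t\mid w_s)\bigr).
\]
Sum over $t$. By property 2 and the hypothesis on the extra weights, $D_\psi(u\mid w_s)$ has a nonpositive total coefficient for every $s\ge1$. The terms involving $u$ thus sum to at most $M(\eta_{T+1}+\gamma Q_T+\sum_te_0^{(t)})$.

By Young's inequality, strong convexity and property 3,
\[
\langle g_s-h_s,\,w_s-w_{s+d_s+1}\rangle\le c_s^{(s+d_s+1)}D_\psi(w_{s+d_s+1}\mid w_s)+Mz_s/2 .
\]
The divergences here cancel against the negative base-weight terms, and $\sum_sz_s=\eta_{T+1}$. The negative extra-weight terms sum to at most $-\frac12\sum_{1\le s<t\le T}e_s^{(t)}\|w_t-w_s\|^2$.

It remains to bound $\eta_{T+1}$. Since $z_s\le4G^2/(M\gamma)=\gamma$, we have $\sum_{k\le s}z_k\le\eta_s+\gamma q_s\le\eta_s+\gamma\kappa_s$. Hence
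\[
\eta_{T+1}^2\le2\sum_{s=1}^Tz_s\sum_{k\le s}z_k\le\frac2M\sum_{s=1}^T\kappa_s\|g_s-h_s\|_*^2 .
\]
Combining these bounds with $M\gamma=2G\sqrt M$, and bounding the regret by the linearized regret, proves the lemma.
\end{proof}

\end{document}
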